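# Eliciting User Preferences through Comparative Feedback: A Short Proof with Linear Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of finding a near-optimal policy for a user of a known Markov decision process with $k$ objectives, when the user can only compare policies up to a precision $\epsilon$. Shao et al. [2023] proved that their algorithm loses at most $O((\sqrt k+1)^{d+14/3}\epsilon^{1/3})$ in value using $O(k\log(k/\epsilon))$ comparisons, where $d\le k$ is the dimension spanned by the policy values. We give a short, elementary proof of this theorem. The proof yields the stronger bound $2^{d+1}k\epsilon$ for the same algorithm and every $\epsilon>0$. An example shows that, for this algorithm, the bound is tight up to a factor of $O(k)$.

## 1 Introduction

A traveler who cares about time, cost and comfort can rarely assign numerical weights to the three, but can usually say which of two travel plans is better. Shao et al. [2023] model this situation by a Markov decision process (MDP) with vector rewards and a user with hidden linear preferences. Their algorithm picks a few basis policies, measures each against a benchmark by binary search, and solves a linear system to estimate the preferences. Their main theorem says that planning with this estimate gives a nearly optimal policy.

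**The existing analysis.** The linear system can be arbitrarily ill-conditioned. The original proof therefore discards the rows that fall below a threshold and introduces an auxiliary minimum-norm solution. It controls that solution through angles between perturbed subspaces, using a lemma of Balcan et al. [2015], and then restores the discarded rows by induction. Optimizing the threshold gives the rate $\epsilon^{1/3}$, and the authors ask whether this rate can be improved.

This leads to two questions:

> *(1) Can the guarantee be proved without any perturbation analysis of the linear system?*
>
> *(2) How does the error of the algorithm really depend on $\epsilon$?*

**Contributions.** Section 2 recalls the model. In Section 3 we answer (1) with two short lemmas. The first shows that every policy value has bounded coefficients in the basis chosen by the algorithm. The second analyzes the binary search. Together they give an error bound that is linear in $\epsilon$ (Theorem 1) and implies the original theorem (Corollary 1). The complete proof is in Appendices B–D and uses no outside results.

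We add two complements, neither of which is needed for that proof. A nearly matching example answers (2), and a different choice of basis removes the exponential factor.

**Related Work.** The model and the algorithm are due to Shao et al. [2023], and we know of no proof of their theorem other than the original. Our first lemma applies a classical argument from numerical analysis, which bounds the growth factor of Gaussian elimination [Wilkinson, 1961] and the Lebesgue constant of empirical interpolation [Barrault et al., 2004]. Our contribution is to observe that it applies to this algorithm and replaces the perturbation analysis. Appendix A gives further credits.

## 2 Problem Setup

**Sequential decision model.** The agent knows a finite MDP with horizon $H$ and rewards in $[0,1]^k$. Each policy $\pi\in\Pi$ has a *value* $V^\pi\in[0,H]^k$, its expected total reward. The set of values is compact, and $d$ denotes the dimension of its span. For $w\in\mathbb R^k$, let $\pi^w$ be any policy maximizing $\langle w,V^\pi\rangle$, and let $v^w$ be the maximum.

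There is a "do nothing" policy $\pi_0$ of value $\mathbf 0$. For $\lambda\in[0,1]$, we write $\lambda\pi$ for the mixture that runs $\pi$ with probability $\lambda$ and $\pi_0$ otherwise. Its value is $\lambda V^\pi$.

**Linear preferences.** The user has a hidden vector $w^*\in\mathbb R_+^k$. Let $\pi^*=\pi^{w^*}$ and $v^*=\langle w^*,V^{\pi^*}\rangle$, so that $v^*\le\sqrt kH\|w^*\|_2$. The *loss* of a policy is
$$L(\pi)=v^*-\langle w^*,V^\pi\rangle\in[0,v^*].$$
As in Shao et al. [2023], $O(\cdot)$ hides the dependence on $H$ and $\|w^*\|_2$. We also give all our bounds explicitly.

**Comparative feedback.** Shown two policies or mixtures $\pi$ and $\pi'$, the user considers the gap $\langle w^*,V^\pi-V^{\pi'}\rangle$. The answer is $\pi\succ\pi'$ if the gap exceeds $\epsilon$, it is $\pi'\succ\pi$ if the gap is below $-\epsilon$, and it is "indistinguishable" otherwise. The agent does not know $\epsilon>0$.

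**Technical Challenges.** If all policy values are tiny in some direction, the estimate of $w^*$ may be very inaccurate in that direction. We therefore never bound the error in norm. We only bound its inner products with policy values.

## 3 Learning from Explicit Policies

We restate the algorithm of Shao et al. [2023] one step at a time, together with what we need from each step. Proofs are in the appendix. We abbreviate $V_i=V^{\pi_i}$ and $v_i=\langle w^*,V_i\rangle$, and write $\mathbf e_j$ for the standard basis vectors.

### 3.1 Finding a Basis of Policies

> **Algorithm 1** (basis policies).
>
> 1. Set $\pi_1\leftarrow\pi^{\mathbf e_1}$. For $j=2,\dots,k$, if the user reports $\pi^{\mathbf e_j}\succ\pi_1$, set $\pi_1\leftarrow\pi^{\mathbf e_j}$.
> 2. For $i=2,\dots,k$:
>    - Take any orthonormal basis of $\mathrm{span}(V_1,\dots,V_{i-1})^\perp$. Let $u_i$ be a member $u$ of it that maximizes $\max(v^u,v^{-u})$. If this maximum is $0$, stop.
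>    - Set $\pi_i\leftarrow\pi^{u_i}$ if $v^{u_i}>v^{-u_i}$, and $\pi_i\leftarrow\pi^{-u_i}$ otherwise.

We call $\pi_1$ the *benchmark*. If $V_1=\mathbf 0$, the original algorithm is undefined. In that case Lemma 2 below gives $v^*\le k\epsilon$, so we may output any policy and all our upper bounds hold. From now on, assume $V_1\ne\mathbf 0$.

Note that $\max(v^u,v^{-u})=\max_\pi|\langle u,V^\pi\rangle|$. Hence each round adds a value outside the current span, until that span contains all values. Thus $V_1,\dots,V_d$ is a basis of the span of the values, and for $2\le i\le d$,
$$\langle u_i,V_j\rangle=0\ \text{ for all } j<i,\qquad |\langle u_i,V_i\rangle|=\max_{\pi\in\Pi}|\langle u_i,V^\pi\rangle|>0. \tag{1}$$

**Lemma 1.** *For every policy $\pi$, the expansion $V^\pi=\sum_{i=1}^d c_iV_i$ satisfies $\sum_{i=2}^d|c_i|<2^{d-1}$.*

### 3.2 Computation of Basis Ratios

The next step compares a given policy with rescalings of the benchmark.

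> **Algorithm 2** (ratio of a policy $\pi$).
>
> Set $l\leftarrow0$ and $h\leftarrow4k$, and repeat:
>
> 1. Set $a\leftarrow(l+h)/2$, and ask the user to compare $\min(1,a)\,\pi_1$ with $\min(1,1/a)\,\pi$.
> 2. If the first is preferred, set $h\leftarrow a$. If the second is preferred, set $l\leftarrow a$. If they are indistinguishable, return $a$.

Let $Q=1+\log_2(1+4kv^*/\epsilon)$.

**Lemma 2.** *We have $v^*\le k(v_1+\epsilon)$. For every policy $\pi$, Algorithm 2 stops within $Q$ queries, and its output satisfies $|av_1-\langle w^*,V^\pi\rangle|\le2k\epsilon$.*

### 3.3 Preference Approximation and Personalized Policy

For $2\le i\le d$, let $\hat\alpha_{i-1}$ be the output of Algorithm 2 on $\pi_i$. Let $\hat A$ be the matrix whose first row is $V_1^\top$ and whose $i$-th row is $(\hat\alpha_{i-1}V_1-V_i)^\top$. The system $\hat A\hat w=\mathbf e_1$ says exactly that
$$\langle\hat w,V_1\rangle=1,\qquad\langle\hat w,V_i\rangle=\hat\alpha_{i-1}\quad(2\le i\le d). \tag{2}$$
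It is solvable because the $V_i$ are linearly independent. The algorithm takes any solution $\hat w$ and outputs $\pi^{\hat w}$.

**Theorem 1.** *For every $\epsilon>0$, the algorithm makes at most $k(Q+1)=O(k\log(k/\epsilon))$ comparison queries, and every solution $\hat w$ of $\hat Ax=\mathbf e_1$ satisfies*
$$L(\pi^{\hat w})\le2^{d+1}k\,\epsilon .$$

**Corollary 1** (Theorem 1 of Shao et al. [2023]). *With the same queries, and for every such $\hat w$,*
$$L(\pi^{\hat w})\le(H\|w^*\|_2)^{2/3}(\sqrt k+1)^{(d+5)/3}\epsilon^{1/3}=O\big((\sqrt k+1)^{d+14/3}\epsilon^{1/3}\big).$$

The factor hidden in the original proof is $(kH^2\|w^*\|_2^2/v^*)^{2/3}$, which is at least $(H\|w^*\|_2)^{2/3}$. So nothing is lost in the constants.

**Proof Technique.** Consider the error vector $z=v_1\hat w-w^*$. It is orthogonal to $V_1$, and by Lemma 2 its inner product with every other $V_i$ is at most $2k\epsilon$ in absolute value. Lemma 1 extends this bound to all policy values at the cost of a factor $2^{d-1}$. The conditioning of $\hat A$ plays no role.

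For this algorithm, neither the power of $\epsilon$ nor the factor $2^d$ can be improved.

**Proposition 1.** *Let $k\ge4$ be a power of two and let $0<\epsilon\le2^{-k}$. There is an instance with $H=1$ and $d=k$ on which, for some choice of orthonormal bases and tie-breaking in Algorithm 1, $L(\pi^{\hat w})=2^{d-4}\epsilon$.*

The exponential factor comes only from the basis, so a better basis removes it.

**Theorem 2.** *There is an algorithm that makes at most $k(Q+1)$ comparison queries, solves $O(k^2\log(2k))$ planning problems with scalar reward, and outputs a policy of loss at most $8dk\epsilon$.*

## 4 Discussion

The guarantee of Shao et al. [2023] rests on two facts: the basis values are measured accurately, and all other values have bounded coefficients in that basis. Since feedback depends only on values, our bounds also hold when policies are shown to the user as weighted trajectory sets, as in Section 4 of their paper.

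Their paper also analyzes a variant that discards small rows of $\hat A$, aiming at a bound polynomial in $k$ (their Theorem 2). We do not reprove that statement. Our Theorem 2 gives a polynomial bound for a different algorithm, and Appendix F explains why discarding rows is not enough in general.

Proposition 1 concerns one algorithm only. We do not determine the best loss achievable by an arbitrary algorithm with a given number of queries.

## Appendix A: Related Work

**The original analysis.** The inequality $v^*\le k(v_1+\epsilon)$ and its proof are from Shao et al. [2023]. In their appendix on the dependence on $\epsilon$, they also note that Algorithm 1 confines the values to a box. They use this to obtain linear error in a three-dimensional example and leave the general case open. Lemma 1 carries out their suggestion in every dimension. Their induction over the discarded rows is a relative of our recursion, but it works in Gram–Schmidt coordinates and loses a factor $\sqrt k+1$ per row.

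**Greedy bases and spanners.** The doubling recursion in Lemma 1 is the one behind the bound $2^M-1$ on the Lebesgue constant for $M$ empirical interpolation points [Barrault et al., 2004]. The example in Proposition 1 adapts the standard worst case for partial pivoting [Wilkinson, 1961]. Bases in which all points of a set have bounded coefficients are the barycentric spanners of Awerbuch and Kleinberg [2008]. They are a familiar tool in reinforcement learning (e.g., Golowich et al. [2022]).

**Eliciting linear utilities.** Ge et al. [2024], Wei et al. [2026] and Zilberstein et al. [2026] learn linear utilities from comparisons between outcome vectors that the learner constructs. Here only attainable policy values may be compared, which is why the choice of basis matters.

## Appendix B: Proof of Lemma 1

*Proof.* Fix $i\ge2$ and take the inner product of the expansion with $u_i$. By (1), the terms with $j<i$ vanish, so
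$$c_i\langle u_i,V_i\rangle=\langle u_i,V^\pi\rangle-\sum_{j>i}c_j\langle u_i,V_j\rangle .$$
Again by (1), each inner product on the right is at most $|\langle u_i,V_i\rangle|$ in absolute value. Hence $|c_i|\le1+\sum_{j>i}|c_j|$, that is,
$$1+\sum_{j\ge i}|c_j|\le2\Big(1+\sum_{j>i}|c_j|\Big).$$
Applying this for $i=2,\dots,d$ gives $1+\sum_{j\ge2}|c_j|\le2^{d-1}$. ∎

## Appendix C: Proof of Lemma 2

*Proof.* In step 1 of Algorithm 1, the personalized value of the current $\pi_1$ never decreases. Once $\pi^{\mathbf e_j}$ has been considered, this value is at least $\langle w^*,V^{\pi^{\mathbf e_j}}\rangle-\epsilon$. Since $w^*$ and all values are nonnegative,
$$v^*=\sum_{j=1}^k w_j^*\langle\mathbf e_j,V^{\pi^*}\rangle\le\sum_{j=1}^kw_j^*\langle\mathbf e_j,V^{\pi^{\mathbf e_j}}\rangle\le\sum_{j=1}^k\langle w^*,V^{\pi^{\mathbf e_j}}\rangle\le k(v_1+\epsilon).$$

Now let $v=\langle w^*,V^\pi\rangle\in[0,v^*]$. The gap in the query at $a$ is
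$$g(a)=\frac{av_1-v}{\max(1,a)} .$$

*Accuracy.* The first query is at $a=2k$, where $g(2k)\ge v_1-(v_1+\epsilon)/2\ge-\epsilon$. So the search either stops there or sets $h=2k$, and every queried $a$ is at most $2k$. On stopping, $|g(a)|\le\epsilon$, which gives $|av_1-v|\le2k\epsilon$.

*Number of queries.* Suppose the search has not stopped after $t\ge1$ queries. Then $h-l=4k2^{-t}$ and $g(h)>\epsilon$. Also $g(l)\le0$, because $g(0)=-v$ and $l$ only moves to points where $g<-\epsilon$. The function $g$ is continuous, with derivative $v_1$ on $(0,1)$ and $v/a^2$ on $(1,\infty)$, so it is $v^*$-Lipschitz. Therefore
$$\epsilon<g(h)-g(l)\le4kv^*2^{-t},$$
which gives $t+1\le Q$. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Algorithm 1 makes $k-1$ queries, and each of the $d-1$ searches makes at most $Q$.

Let $z=v_1\hat w-w^*$. By (2) and Lemma 2, $\langle z,V_1\rangle=0$ and $|\langle z,V_i\rangle|=|\hat\alpha_{i-1}v_1-v_i|\le2k\epsilon$ for $i\ge2$. By Lemma 1, every policy $\pi$ then satisfies
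$$|\langle z,V^\pi\rangle|\le2k\epsilon\sum_{i\ge2}|c_i|\le2^dk\epsilon .$$
Let $D=V^{\pi^*}-V^{\pi^{\hat w}}$. Since $\pi^{\hat w}$ is optimal for $\hat w$, we have $\langle\hat w,D\rangle\le0$. As $v_1\ge0$,
$$L(\pi^{\hat w})=v_1\langle\hat w,D\rangle-\langle z,D\rangle\le2\max_\pi|\langle z,V^\pi\rangle|\le2^{d+1}k\epsilon. \tag{3}$$
∎

*Proof of Corollary 1.* Multiply the bound of Theorem 1 by the square of the trivial bound $L(\pi^{\hat w})\le v^*\le\sqrt kH\|w^*\|_2$:
$$L(\pi^{\hat w})^3\le(H\|w^*\|_2)^2\,2^{d+1}k^2\epsilon\le(H\|w^*\|_2)^2(\sqrt k+1)^{d+5}\epsilon .$$
Now take cube roots. ∎

## Appendix E: Proof of Theorem 2

We use the following result.

**Lemma 3** (Awerbuch and Kleinberg [2008], Proposition 2.5). *Let $K$ be a compact set spanning a $d$-dimensional real vector space, given by an oracle that maximizes linear functions over $K$. With $O(d^2\log(2d))$ oracle calls, one can find $d$ oracle outputs such that every point of $K$ is a linear combination of them with coefficients in $[-2,2]$.*

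*Proof of Theorem 2.* Run Algorithm 1 to obtain $\pi_1$ and the span of the values. This takes $O(k^2)$ planning calls. Apply Lemma 3 to the set of values, with oracle $w\mapsto V^{\pi^w}$, to obtain policies $\sigma_1,\dots,\sigma_d$ whose values form a basis of that span.

Let $a_i$ be the output of Algorithm 2 on $\sigma_i$. Solve $\langle\hat w,V^{\sigma_i}\rangle=a_i$ for $1\le i\le d$, and output $\pi^{\hat w}$. This uses at most $k-1+dQ$ queries in total.

By Lemma 2, the vector $z=v_1\hat w-w^*$ satisfies $|\langle z,V^{\sigma_i}\rangle|\le2k\epsilon$ for all $i$. Hence $|\langle z,V^\pi\rangle|\le4dk\epsilon$ for every $\pi$. The first inequality in (3) now gives $L(\pi^{\hat w})\le8dk\epsilon$. ∎

## Appendix F: Proof of Proposition 1

*Proof.* Let $w^*=\mathbf 1$ be the all-ones vector, and let $b_2,\dots,b_k$ be an orthonormal basis of $\mathbf 1^\perp$. Put $\Delta=2^{k-4}\epsilon\le1/16$ and $\gamma=\Delta/k$. Take one state, $H=1$, and actions with rewards
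$$\mathbf 0,\qquad X_1=\mathbf 1,\qquad X_i=\Big(\frac12-\frac\epsilon k\Big)\mathbf 1-\gamma\Big(b_i-\sum_{2\le j<i}b_j\Big)\quad(2\le i\le k),\qquad Y=(1-\gamma)\mathbf 1-\frac\gamma2b_k .$$
For $i\ge2$, the entries of $X_i$ are within $\epsilon/k+\gamma\sqrt k<1/2$ of $1/2$. The entries of $Y$ lie in $[1-3\gamma/2,\,1-\gamma/2]$. So all rewards lie in $[0,1]^k$, and $X_1$ is the unique maximizer of every objective. Thus $V_1=X_1$ and $v_1=v^*=k$.

*The basis.* Suppose $V_j=X_j$ for all $j<i$. Then $b_i,\dots,b_k$ is an admissible basis in round $i$. Each of its members $u$ has $\max(v^u,v^{-u})=\gamma$, so we may take $u_i=b_i$. We have $v^{b_i}\le\gamma=v^{-b_i}$, and only $X_i$ attains $v^{-b_i}$. Hence $V_i=X_i$, and by induction $d=k$.

*The ratios.* For $i\ge2$ we have $v_i=k/2-\epsilon$. In the notation of Appendix C, $g(a)\ge k/2>\epsilon$ for $a\ge1$, and $g(1/2)=\epsilon$. So the search queries $2k,k,\dots,1,1/2$ and returns $\hat\alpha_{i-1}=1/2$.

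*The output.* Let $z=k\hat w-w^*$ and $y_i=-\gamma\langle z,b_i\rangle$. By (2), $\langle z,\mathbf 1\rangle=0$ and
$$\epsilon=\langle z,X_i\rangle=y_i-\sum_{2\le j<i}y_j\qquad(2\le i\le k).$$
Thus $y_i=2^{i-2}\epsilon$, and $\langle z,Y\rangle=y_k/2=2\Delta$. Since $\langle w^*,Y\rangle=k-\Delta$, we get $\langle\hat w,Y\rangle=1+\Delta/k$. Every other action scores at most $1$ under $\hat w$. The algorithm therefore outputs the action $Y$, whose loss is $\Delta$. ∎

**Remark.** The truncated variant of Shao et al. [2023] discards rows starting from the first $i$ with $|\langle u_i,V_i\rangle|\le\delta$, where $\delta=k^{5/3}\epsilon^{1/3}$. Take $\epsilon=2^{-k}$ in the example above. Then $|\langle u_i,V_i\rangle|=1/(16k)>\delta$ for large $k$, so no row is discarded and the loss is $1/16$. Hence no bound of the form $\mathrm{poly}(k)\,\epsilon^{1/3}$ holds for that variant uniformly over $k$, $\epsilon$ and the admissible choices in Algorithm 1.
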